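# A sharp threshold for group recovery in clusterwise regression with many random lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method for robust clusterwise regression fits subsamples with about $d+1$ units per group, $d$ being the number of coefficients, and restores lost groups one at a time by a likelihood comparison. We determine how few units per group any method can work with when the groups are many. Our design has $K\to\infty$ equally likely groups, standard normal errors, a fixed number $d-1\ge1$ of bounded covariates with a bounded density, and a fixed fraction of uniform outliers, possibly zero. The lines are drawn uniformly, with intercepts in a range proportional to $K$ and slopes in $[-S,S]$, where $K^{\alpha}\le S=o(K)$ for some $\alpha>0$. The threshold is $(d-1)(\log S)/I$ units per group, for an explicit constant $I$. Below it by any fixed factor, every procedure finds a vanishing fraction of the groups. Above it by any fixed factor, adding one line at a time in a suitable order finds almost all of them, provided the constants of the design are known. In this design a subsample with $d+1$ units per group is too small by a factor of order $\log K$, however it is fitted.

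## 1 Introduction

Clusterwise regression fits $K$ lines to data whose group labels are hidden (Quandt 1972; Späth 1979). With a common noise scale, taken as the unit of the response, a clean unit satisfies

$$
y_i=x_i^{\top}\theta_{z_i}+e_i,\qquad z_i\in\{1,\dots,K\},\qquad e_i\sim\mathcal N(0,1), \tag{1}
$$

where $x_i\in\mathbb R^d$ includes an intercept. Outliers are usually trimmed (García-Escudero et al. 2010) or assigned to a uniform noise component (Banfield and Raftery 1993). A genuine group can be lost with them.

Orujov (2026) proposes two tools for this setting. His *group-recovery step* looks for a line among the discarded units. It accepts the line when the log-likelihood of Gaussian lines plus uniform noise rises by a margin, set heuristically at $\frac{d+1}{2}\log n$. His *exact-subsample flagging* (ESF) solves the least-squares problem exactly on subsamples of default size about $(d+1)/\pi_{\min}$, where $\pi_{\min}$ is the smallest group proportion. Both tools meet difficulties as the number of groups grows. The recovery step did not repair the fits with three or four groups in his simulations, and the cost of the exact solver confines ESF to small $K$. This raises the question of how far a better step, margin or solver could go.

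Counting parameters shows that about $d$ units per group are needed (see Zilber and Nadler 2023). Algorithms for many groups have been analysed mainly under Gaussian covariates, either with separated slopes (Li and Liang 2018; Chen et al. 2020) or from a good start (Kwon and Caramanis 2020). Cao et al. (2026) learn the joint law with polynomially many units and operations. Diakonikolas and Kane (2020, Section 8.11) give a strong lower bound for resolving lines that are much closer than one noise scale. None of these works identifies the leading term of the sample size at which groups with distant coefficients can first be found, and we know of no other that does.

Sample sizes at which recovery jumps from nothing to almost everything are known in other problems, among them sparse regression (Reeves et al. 2019) and group testing (Niles-Weed and Zadik 2021). Wang and Hu (2026) obtain sharp thresholds for matching objects across several views. Niles-Weed and Zadik turn a proof of success above the threshold into a proof of total failure below it, in the spirit of the area theorem of coding theory (Méasson et al. 2008). Their theorem is for noiseless discrete observations and does not apply here, but we borrow this idea. The other ideas we borrow are credited in Section 2.3.

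We work in the design of Section 2.1: $K\to\infty$ random lines of equal proportion, slopes bounded by $S$ with $K^\alpha\le S=o(K)$, fixed dimension and uniform outliers. In that design we prove three things.

1. With fewer than $(d-1)(\log S)/I$ units per group, by any fixed factor, no procedure locates a positive fraction of the groups, even roughly. The nearest-line accuracy of every fit tends to zero (Theorem 1). The constant $I$ is given in (2).
2. With more than that number, by any fixed factor, a sequence of one-line recovery steps finds almost all the groups and returns few false lines (Theorem 2). The steps are given the constants of the design, and their margin is just above $(d-1)\log S$.
3. Any given rule, applied to a clean subsample of the default size of ESF, locates a fixed fraction of the groups with probability at most $\exp(-cK\log K)$, for most sets of lines (Proposition 2).

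The results are asymptotic in $K$ and do not explain the simulations with three or four groups. The procedure in (2) of this list serves to show that the lower bound is exact. It is given the contamination fraction, so it is not level-free.

## 2 The design and the recovery sweep

### 2.1 Many random lines

Fix $p=d-1\ge1$, $\lambda>0$, $\varepsilon\in[0,1)$ and $\alpha\in(0,1)$. Let $x=(1,w)$, where $w$ has a fixed bounded density on $[-1,1]^p$. All limits are taken as $K\to\infty$, with

$$
R=K/\lambda,\qquad S\ge K^{\alpha},\qquad S/K\to0 .
$$

A *line* is a vector $\theta=(a,\beta)$ consisting of an intercept and $p$ slopes. Distances between lines are in the maximum norm. The *true lines* $\theta_1,\dots,\theta_K$ are independent and uniform on $\Theta=[0,R]\times[-S,S]^p$.

Given the true lines, the $n$ units $u_i=(w_i,y_i)$ are independent. With probability $1-\varepsilon$ a unit follows (1), with $z_i$ uniform and $w_i,z_i,e_i$ independent. Otherwise its response is uniform on $[0,R]$ and independent of $w_i$. Put

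$$
r=\frac{(1-\varepsilon)n}{K},\qquad b=\frac{\lambda\varepsilon}{1-\varepsilon},\qquad H=p\log S .
$$

Thus $r$ is the expected number of units per group.

The *accuracy* of $K$ fitted lines is the probability that the nearest fitted line gives a new clean unit its own label, maximised over relabellings. The constant $\lambda$ is the number of lines per noise scale and measures the overlap. The true lines mislabel a unit only if another line passes within $|e|$ of it, so their expected accuracy is at least $1-2\lambda\,\mathbb E|e|\ge1-1.6\lambda$.

Let $\varphi$ be the standard normal density and $\varphi_\theta(u)=\varphi(y-x^\top\theta)$. Let $\nu$ be the product of the law of $w$ and Lebesgue measure in $y$. Given the true lines, a unit has $\nu$-density $(r/n)\mu$, where

$$
\mu=b_R+\sum_{k=1}^K\varphi_{\theta_k},\qquad b_R(u)=b\,\mathbf 1\{0\le y\le R\}.
$$

We write $\bar\mu=\mathbb E\mu$.

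### 2.2 What is a group worth?

Seen from a typical point, the heights of the lines are nearly a Poisson process. Let $G_t=\sum_z\varphi(z)$, where the sum runs over a Poisson process of rate $t$ on $\mathbb R$. Define

$$
I=\frac1\lambda\,\mathbb E\Bigl[(b+G_\lambda)\log\frac{b+G_\lambda}{b+\lambda}\Bigr],
\qquad
n^\ast=\frac{KH}{(1-\varepsilon)I}. \tag{2}
$$

Then $n/n^\ast=rI/H$, so $n=n^\ast$ means $H/I$ units per group. Informally, $I$ is the information that one clean unit carries about the lines, and $H$ is the cost of specifying the slopes of one line. The intercepts cost only $O(1)$ per group, because the labels are arbitrary.

Against a constant background of height $B$, the expected gain in log-likelihood from adding a true line is, per unit of its group,

$$
D(B)=\int h\{B,\varphi(z)\}\,dz,\qquad h(B,t)=(B+t)\log(1+t/B)-t .
$$

Suppose that a fraction $q$ of the surrounding lines has been restored and that the others are treated as uniform noise. The background and the value of a group are then

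$$
X_q=b+\lambda(1-q)+G_{\lambda q},\qquad V(q)=\mathbb E\,D(X_q). \tag{3}
$$

Proposition 1 shows that $V$ is nondecreasing and has average $I$. If the groups were restored in a random order, the first would be worth less than $I$ and the last more. To reach $n^\ast$ we need an order in which every group is worth about $I$.

### 2.3 The recovery sweep

Partition $[-1,1]^p$ into finitely many equal cubes, called *cells*, and let $\psi$ be constant on each cell. Lines are visited in increasing order of

$$
s(\theta)=a+S\,\psi(\beta/S).
$$

The sweep thus moves upwards through the intercepts, with a delay that depends on the slopes. At time $t$, the noise consists of the outliers and the expected density of the groups still to come:

$$
N_t=b_R+K\,\mathbb E\bigl[\varphi_{\theta_1}\mathbf 1\{s(\theta_1)\ge t\}\bigr].
$$

Put $L=\log K$ and $M=\exp(L^{0.7})$. The *grid* is $\Gamma=\Theta\cap L^{-1}\mathbb Z^d$.

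**Algorithm 1 (the recovery sweep).** The inputs are the data, the constants $K,\lambda,\varepsilon,S$, the law of $w$, a delay $\psi$, a floor $\gamma>0$ and a margin factor $\tau$.

1. For each $\theta\in\Gamma$ compute $\Lambda(\theta)=\sum_i\varphi_\theta(u_i)-r\int\varphi_\theta\,\bar\mu\,d\nu$.
2. Call $\theta$ a *candidate* if it has the largest $\Lambda$ among the grid points within $4M$ of it. Ties are broken by a fixed order on $\Gamma$.
3. Set $\hat g=0$. For each candidate $\theta$, in increasing order of $s(\theta)$, compute
$$
\hat T(\theta)=\sum_{i=1}^n\log\Bigl\{1+\frac{\varphi_\theta(u_i)}{\max\{\gamma,\;N_{s(\theta)}(u_i)+\hat g(u_i)\}}\Bigr\}-r .
$$
If $\hat T(\theta)>\tau H$, accept $\theta$ and add $\varphi_\theta$ to $\hat g$.
4. Return the accepted lines.

The ingredients are those of the recovery step of Orujov (2026): a search for a line, a requirement that it be a peak, and a likelihood comparison with a margin. Here a line is added rather than exchanged, and the term $-r$ pays for its weight. The search is a Hough transform (Duda and Hart 1972). For fixed $d$, the algorithm uses polynomially many evaluations of $\varphi$, of $N_t$ and of the integral in step 1.

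*Relation to spatial coupling.* The sweep starts at the lower edge of the data, where few lines interfere, and each restored line helps with the next. The same mechanism lets spatially coupled codes (Kudekar et al. 2011) and group tests (Coja-Oghlan et al. 2021) be decoded up to their optimal thresholds. Giurgiu et al. (2016) use it as a proof technique. In those works the coupling is built into the code or the tests. Here the data are an ordinary independent sample, and the coupling is present because a line crosses only lines with a similar intercept.

## 3 Theoretical results

All statements refer to the design of Section 2.1. The proofs are in the Supplement, which follows Section 4.

*The value of a group.*

**Proposition 1.** *The function $V$ is finite, continuous and nondecreasing on $[0,1]$, and*
$$
0<V(0)<I=\int_0^1V(q)\,dq .
$$
*If $\varepsilon=0$, then as $\lambda\to0$,*
$$
I=\log(1/\lambda)-\tfrac12\log(2\pi e)+o(1),\qquad V(0)=I-1+o(1).
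$$

The expression for $I$ is the leading term of the value of a group in Proposition 3 of Orujov (2026), when all the other groups are counted as noise. For well-separated groups, a comparison with uniform noise alone yields one nat per unit less than $I$.

*Below the threshold.*

**Theorem 1.** *Suppose that $\limsup n/n^\ast<1$. There is $c_0>0$ with the following property. For every procedure that returns at most $KS^{c_0}$ lines, the expected fraction of true lines lying within $S^{c_0}$ of a returned line tends to zero. Moreover, the expected accuracy of every procedure that returns $K$ lines tends to zero.*

The procedure may be randomised, may know every constant of the design, and may take unlimited time. The theorem therefore covers every trimming level, margin and exact solver. It holds without outliers, and for $\lambda$ so small that the true lines label nearly all units correctly. Since the bound is an average over the true lines, it is also a worst-case bound.

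*Above the threshold.*

**Theorem 2.** *Suppose that $n/n^\ast\to\rho\in(1,\infty)$, and let $1<\tau<\rho$. There are $\gamma$ and $\psi$, not depending on $K$, such that with probability tending to one Algorithm 1 returns $K+o(K)$ lines, and all but $o(K)$ of them lie within $(\log K)^{-1/20}$ of distinct true lines.*

Larger samples can be reduced to this case by discarding units. Together, the two theorems show that joint optimisation over all $K$ lines cannot improve, to first order, on adding one line at a time.

The margin that attains the threshold is just above $H$. When $S=K^{1-o(1)}$ we have $H\sim(d-1)\log n$, so the margin $\frac{d+1}{2}\log n$ corresponds to $\tau=(d+1)/(2d-2)$. With one covariate this is $3/2$, and Theorem 2 covers it when $\rho>3/2$. With more covariates it is at most one, and the theorem does not apply.

*Subsamples of the default size.* A uniform subsample of the clean units is a sample from the design with $\varepsilon=0$. By Theorem 1 it needs order $K\log K$ units, whereas the default of ESF is about $(d+1)K$. At that size, success is extremely rare.

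**Proposition 2.** *Let $\varepsilon=0$, $m=o(K\log K)$ and $0<\zeta<1$, and take any rule that fits $K$ lines to $m$ units. Call the fit a success if at least $\zeta K$ true lines lie within $S^{1/4}$ of a fitted line. With probability tending to one, the true lines are such that the conditional probability of success is at most $\exp(-\zeta KH/7)$.*

Hence, with probability tending to one, no clean subsample succeeds among $\exp(\zeta KH/8)$ uniform draws. The proposition does not cover the parts of ESF that use the whole sample, namely the covariate screen, the later stages, the vote and the final refit. These are subject to Theorem 1 with the full sample size.

## 4 Discussion

With many random lines, a group needs $(d-1)(\log S)/I$ units, and not a fixed number such as $d+1$. A faster exact solver would therefore not make subsamples of the default size informative for large $K$. Restoring one group at a time, on the other hand, loses nothing to first order, provided the order, the noise density and the margin are chosen as in Algorithm 1.

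The results have several limits. The groups have equal proportions and a common known scale, and the outliers are uniform. The lower bound extends to any model that contains this one, but the upper bound need not. Theorem 2 recovers almost all groups, not every group. The delay $\psi$ is obtained from a fixed-point theorem, and the error terms decay too slowly for us to recommend Algorithm 1 at practical sizes. We have not determined the threshold when $S$ is of order $K$, or whether it can be attained without knowing $\varepsilon$.

## Supplement: proofs

### S1 Notation and basic bounds

Positive constants $c,C$ may change from line to line and do not depend on $K$. In the proofs of both theorems $r\asymp H\asymp L$. Put
$$
j=\lceil L^{0.4}\rceil,\qquad\delta=L^{-1/20}.
$$
Note that $M=K^{o(1)}$, and that $M$ eventually exceeds every fixed power of $L$ and of $2^j$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(K^{-A})$ for every $A$. Our bounds of this kind are uniform, so polynomially many such events may be intersected.

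A line $\theta$ *passes within $t$* of a point $u=(w,y)$ if $|y-x^\top\theta|\le t$. It *touches* $u$ if it passes within $L$. Two lines are *far* if their distance exceeds $M$.

For $\Delta\in\mathbb R^d\setminus\{0\}$ and $t>0$,
$$
\mathbb P_w(|x^\top\Delta|\le t)\le Ct/\|\Delta\|. \tag{4}
$$
Indeed, if some slope of $\Delta$ is at least $\|\Delta\|/(2p)$ in absolute value, then $x^\top\Delta$ has density at most $C/\|\Delta\|$. Otherwise $|x^\top\Delta|\ge\|\Delta\|/2$ for all $w$.

The overlap $\kappa(\theta,\theta')=\int\varphi_\theta\varphi_{\theta'}\,d\nu$ is the mean of the $\mathcal N(0,2)$ density at $x^\top(\theta-\theta')$. By (4) and $|x^\top\Delta|\le d\|\Delta\|$,
$$
\kappa(\theta,\theta')\le\frac{C}{\|\theta-\theta'\|},\qquad
\kappa(\theta,\theta)-\kappa(\theta,\theta')\asymp\min(1,\|\theta-\theta'\|^2). \tag{5}
$$

Both $x^\top\theta_1$ and $s(\theta_1)$ have density at most $1/R$. In particular $\mathbb E\kappa(\theta,\theta_1)\le1/R$ and $\bar\mu\le b+\lambda$. A ball of radius $t$ contains on average at most $Ct^dS^{-p}$ true lines.

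We use two standard tail bounds. A binomial variable $Z$ satisfies
$$
\mathbb P(Z\ge t)\le(e\,\mathbb EZ/t)^t. \tag{6}
$$
A martingale with increments bounded by $a$ and total conditional variance at most $v$ moves by $t$ or more with probability at most $2\exp[-t^2/\{2(v+at)\}]$ (Freedman 1975).

### S2 The value of a group and the order of the sweep

**Proof of Proposition 1.** We have
$$
\partial_Bh=\log(1+t/B)-t/B<0,\qquad \partial_B^2h=\frac{t^2}{B^2(B+t)}>0,\qquad 0<h\le t\log(1+t/B).
$$
So $D$ is decreasing and strictly convex, and $0<D(B)\le\log(1+1/B)$.

Realise $(G_t)$ as a process with independent increments. Then $(X_q)$ is a martingale with drift $-\lambda$ and jumps $\varphi(z)$ at rate $\lambda\,dz$. Also $X_q\ge\min(\lambda/2,G_{\lambda/2})$, and $G_{\lambda/2}\ge\varphi(z_0)$, where $z_0$ is the Poisson point nearest to zero. As $|z_0|$ is exponential, $\sup_qD(X_q)$ is integrable. Hence $V$ is finite and continuous. By Jensen's inequality it is nondecreasing, with $V(q)>V(0)$ for $q>0$.

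Let $\Phi(B)=B\log B$. Then $h(B,t)=\Phi(B+t)-\Phi(B)-\Phi'(B)t$, so Dynkin's formula gives
$$
\frac{d}{dq}\mathbb E\Phi(X_q)=\lambda V(q)\qquad(q<1).
$$
Integrating, and using $\mathbb EX_1=X_0=b+\lambda$, gives $\int_0^1V=I$.

For $\varepsilon=0$, the Mecke formula for the Poisson process gives $I=\int\varphi(z)\,\mathbb E\log[\{G_\lambda+\varphi(z)\}/\lambda]\,dz$. Since $G_\lambda\ge0$ and $\mathbb EG_\lambda=\lambda$,
$$
\int\varphi\log(\varphi/\lambda)\le I\le\int\varphi\log(1+\varphi/\lambda).
$$
The left side equals $\log(1/\lambda)-\frac12\log(2\pi e)$, and the two sides differ by $o(1)$ as $\lambda\to0$. Finally, $V(0)$ equals the right side plus $\lambda\int\log(1+\varphi/\lambda)-1$, and $\lambda\int\log(1+\varphi/\lambda)\to0$ by dominated convergence. ∎

Let $\Xi$ be uniform on $[-1,1]^p$ and independent of $w$. For fixed $w$, let $F_w$ be the distribution function of $\psi(\Xi)-\Xi^\top w$, and put
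$$
q(\xi,w)=F_w\{\psi(\xi)-\xi^\top w\}.
$$
Among the lines that cross a line of slope $S\xi$ at covariate $w$, this is the fraction that the sweep visits first. If the cells have side $\ell$, then $F_w$ has density at most $1/(\ell\|w\|)$. So $q(\Xi,w)$ is uniform on $[0,1]$ for each $w\neq0$.

To allow for the floor, define
$$
h_\gamma(B,t)=\min\{h(B,t),\;t\log(1+t/\gamma)-t\},\qquad
V_\gamma(q)=\mathbb E\int h_\gamma\{X_q,\varphi(z)\}\,dz,
$$
with $h(0,t)=\infty$. For $0<t\le1$ we have $-t\le h_\gamma\le t\log(1+1/\gamma)$, and $h_\gamma$ is continuous and nonincreasing in $B\ge0$. As $\gamma\downarrow0$, the continuous functions $V_\gamma$ increase to $V$. The convergence is uniform by Dini's theorem.

**Lemma 1 (an equalising order).** *For every $\eta>0$ there are cells, a delay $\psi$ and a floor $\gamma$ such that $\mathbb E_wV_\gamma\{q(\xi,w)\}\ge I-\eta$ for all $\xi\in[-1,1]^p$.*

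**Proof.** Take $J$ cells of side $\ell$. Let $\psi_i$ be the value of $\psi$ on cell $i$, and let $m_i(\psi)$ be the mean of $V\{q(\Xi,w)\}$ given that $\Xi$ lies in cell $i$. The $m_i$ are continuous in $\psi$, and their average is $I$ by Proposition 1.

Consider the map that sends each $\psi_i$ to the point of $[0,2pJ]$ nearest to $\psi_i+I-m_i(\psi)$. By Brouwer's theorem it has a fixed point in $[0,2pJ]^J$. At that point, $m_i>I$ forces $\psi_i=0$, and $m_i<I$ forces $\psi_i=2pJ$.

Suppose that not all $m_i$ equal $I$. Then both cases occur, so the ordered values $\psi_i$ have a gap longer than $2p$. Let $\pi$ be the fraction of cells below the gap. These cells all have $m_i\ge I$, and one of them has $m_i>I$. But $|\xi^\top w|\le p$, so for every $w$ they carry the lowest values of $\psi(\Xi)-\Xi^\top w$. On their union $q(\Xi,w)$ is therefore uniform on $[0,\pi]$, and their average $m_i$ is $\pi^{-1}\int_0^\pi V\le I$. This contradiction shows that every $m_i$ equals $I$.

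Within a cell, $q(\cdot,w)$ varies by at most $Q_w$, the largest mass that $F_w$ gives to an interval of length $p\ell$. Two independent draws from $F_w$ differ by at most $p\ell$ with probability at least $Q_w^2$. So (4) gives, for an independent copy $\Xi'$ of $\Xi$,
$$
\mathbb E_wQ_w^2\le\mathbb E\min(1,\;C\ell/\|\Xi-\Xi'\|).
$$
The right side does not depend on $\psi$ and tends to zero with $\ell$. As $V$ is uniformly continuous, for small $\ell$ each $\mathbb E_wV\{q(\xi,w)\}$ is within $\eta/2$ of its cell average $I$. Now choose $\gamma$ with $V-V_\gamma\le\eta/2$. ∎

From here on, $\psi$ and $\gamma$ are those of Lemma 1 for a fixed $\eta$. Constants may depend on them.

### S3 The configuration of the true lines

A true line is *regular* if no other true line lies within $20M$ of it and its slope vector is more than $1$ from the boundary of its cell, the cells being scaled by $S$. The expected number of irregular lines is at most $CK(M^dS^{-p}+S^{-1})=o(K)$. A true line $\theta_k$ is a *nuisance* for $\theta$ if it is irregular or if $|s(\theta_k)-s(\theta)|\le1$.

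**Lemma 2.** *The following hold w.o.p.*

*(a) At most $L$ true lines pass within $1$ of any point, and hence $\sum_k\varphi_{\theta_k}\le L$. Every interval of length one contains at most $L$ of the $s(\theta_k)$.*

*(b) Fewer than $j$ true lines lie within $M^3$ of any grid point.*

*(c) For $\theta\in\Gamma$, let $E_\theta$ be the set of points that $\theta$ touches and that some nuisance for $\theta$, at distance more than $M^3$ from $\theta$, passes within $2dM$ of. Then $\nu(E_\theta)\le1/M$.*

**Proof.** For (a), only points with $|y|\le R+pS+1$ matter. It suffices to count the lines passing within $2$ of each point of a net of mesh $1/K$, and the values $s(\theta_k)$ in $O(K)$ intervals of length two. These are polynomially many binomial counts with bounded means, so (6) applies. Summing over residuals in the intervals $[2i-1,2i+1]$ gives $\sum_k\varphi_{\theta_k}\le L$.

In (b) the count has mean at most $CM^{3d}S^{-p}\le K^{-\alpha/2}$, and (6) applies again.

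For (c), a line at distance $t$ from $\theta$ contributes measure at most $CLM/t$, by (4). It contributes nothing unless its intercept is within $3pS$ of that of $\theta$. We split the lines at distance $S^{3/4}$.

For $t\le2S^{3/4}$, the number of true lines within $t$ of $\theta$ has mean at most $CtS^{-1/4}$, so w.o.p. it is at most $L^2+tS^{-1/5}$. Summing over dyadic $t$, all the lines at distances in $(M^3,S^{3/4}]$ together contribute at most $CL^3/M^2$.

For the more distant lines we show that w.o.p. at most $CS^{1/2}$ nuisances have an intercept within $3pS$ of that of $\theta$.

- At most $2L$ lines have $|s(\theta_k)-s(\theta)|\le1$, by (a).
- The number with such an intercept and a slope close to a cell boundary is binomial with bounded mean.
- For close pairs, consider the window of intercepts within $4pS$, which w.o.p. holds at most $CS$ lines. Reveal the lines one at a time. While the window holds at most $CS$ lines, the next line falls within $20M$ of one of them with conditional probability at most $CM^d/K$. So w.o.p. at most $S^{1/3}$ lines do so. Each remaining nuisance is within $20M$ of one of these lines, and by (a) a ball of radius $20M$ holds at most $CML$ lines.

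The nuisances beyond distance $S^{3/4}$ therefore contribute at most $CLMS^{-1/4}$. The total is below $1/M$ for large $K$. ∎

We next define the score that a line would receive if the earlier true lines were known. Let $g_\theta^-$ be the sum of $\varphi_{\theta_k}$ over the true lines far from $\theta$ with $s(\theta_k)<s(\theta)$. Let $g_\theta^+$ be the same sum with $s(\theta_k)\ge s(\theta)$. Put
$$
\mu_\theta=b_R+g_\theta^-+g_\theta^+,\qquad
f_\theta=\frac{\varphi_\theta}{\max(\gamma,\,N_{s(\theta)}+g_\theta^-)},\qquad
T(\theta)=\sum_i\log\{1+f_\theta(u_i)\}-r .
$$

**Lemma 3.** *For each $\theta\in\Theta$, the following hold w.o.p., also conditionally on any value of $\theta_1$. The bounds are uniform in $\theta$ and $\theta_1$.*

*(a) $\int\mu_\theta f_\theta\,d\nu\le1+o(1)$.*

*(b) $\int(\mu_\theta+\varphi_\theta)\log(1+f_\theta)\,d\nu\ge1+I-2\eta$.*

*(c) $\bigl|\int(\mu_\theta-\bar\mu)\varphi_\theta\,d\nu\bigr|\le2/L$.*

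**Proof.** *Concentration.* Cap $g_\theta^\pm$ at $2L$. By Lemma 2(a), this w.o.p. changes nothing, whatever the value of $\theta_1$. Each capped integrand is at most $CL\varphi_\theta$ in absolute value, and is Lipschitz in $(g_\theta^-,g_\theta^+)$ with constant $CL\varphi_\theta$.

Deleting line $k$ thus changes each capped integral by at most $CL\kappa_k$, where $\kappa_k=\kappa(\theta,\theta_k)\mathbf 1\{\theta_k\text{ far from }\theta\}$. We have $\kappa_k\le C/M$ and $\mathbb E\kappa_k\le1/R$. The martingale obtained by revealing the lines has increments at most $CL(\kappa_k+\mathbb E\kappa_k)\le CL/M$ and total conditional variance at most $CL^2/M$. By Freedman's inequality, each capped integral is within $1/L$ of its mean, except with probability $2\exp(-cM/L^4)$. Setting $\theta_1$ to a given value moves it by at most $CL/M$. It remains to bound the unconditional means.

*Reduction to a Poisson process.* We make three changes, each of which alters the means by $o(1/L)$.

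1. Replace $K$ by a Poisson number of lines with mean $K$. This costs at most $CL\sqrt K/R$.
2. Include in $g_\theta^\pm$ the lines that are not far from $\theta$. This costs at most $CLM^dS^{-p}$.
3. Remove the caps. This costs $O(e^{-L})$, because $g_\theta^\pm(u)$ have uniformly bounded exponential moments.

Now $g_\theta^-$ and $g_\theta^+$ are independent, and $\mathbb E(b_R+g_\theta^+)=N_{s(\theta)}$. So $\mathbb E(\mu_\theta\mid g_\theta^-)=X$, where $X=N_{s(\theta)}+g_\theta^-$. The mean in (c) is zero. The mean in (a) is $\int\varphi_\theta\,\mathbb E\{X/\max(\gamma,X)\}\,d\nu\le1$. Treating $X\ge\gamma$ and $X<\gamma$ separately, the mean in (b) is at least
$$
1+\int\mathbb E\,h_\gamma\{X(u),\varphi_\theta(u)\}\,d\nu(u). \tag{7}
$$

*The mean in (b).* Replace $b_R$ by $b$, and extend the Poisson process of lines to all intercepts in $\mathbb R$, at the same rate, both in $g_\theta^-$ and in $N_{s(\theta)}$. This increases $X$, so it can only decrease (7).

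Let $\theta$ have slope $S\xi$, and fix $w\neq0$. The relative heights $z'=x^\top(\theta'-\theta)$ of the lines $\theta'$ form a Poisson process of rate $\lambda$, with independent uniform slopes $S\xi'$ as marks. Such a line precedes $\theta$ exactly when
$$
\psi(\xi')-\xi'^\top w<\psi(\xi)-\xi^\top w-z'/S .
$$
The probability of this differs from $q(\xi,w)$ by at most $C|z'|/(S\|w\|)$. At the point $(w,x^\top\theta+z)$ we can therefore couple $X$ with $X_{q(\xi,w)}$ of (3), with mean absolute difference at most $C(1+|z|)/(S\|w\|)$.

The function $h_\gamma\{\cdot,\varphi(z)\}$ is uniformly continuous and bounded in absolute value by $C\varphi(z)$. By dominated convergence in $(w,z)$, (7) is at least $1+\mathbb E_wV_\gamma\{q(\xi,w)\}-o(1)$, uniformly in $\theta$. Lemma 1 completes the proof. ∎

### S4 The lower bounds

**Proof of Theorem 1.** It suffices to treat deterministic procedures. A procedure may ignore units, so we may enlarge the sample and assume that $rI/H\to\rho\in(0,1)$. Put $\zeta=(1-\rho)/2$ and $c_0=\zeta/4$, and fix $\eta\in(0,I/5)$. Write $Y$ for the data and $\mathrm{MI}$ for mutual information.

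The plan is to show that the information about a line is at most about $rI$ on average, and at least about $rI$ with high probability. It then rarely reaches the amount $H$ needed to locate the line.

*Step 1: total information.* Compare the law of $Y$ given the lines with that of $n$ independent units of density $(r/n)\bar\mu$. This gives
$$
\mathrm{MI}(\theta_1,\dots,\theta_K;Y)\le r\int\mathbb E\{\mu\log(\mu/\bar\mu)\}\,d\nu .
$$
If $pS+L\le y\le R-pS-L$, each residual $y-x^\top\theta_k$ has density exactly $1/R$ on $[-L,L]$. Uniformly over such points, $\mu$ converges in law to $b+G_\lambda$ with bounded second moment, and $\bar\mu\to b+\lambda$. So the integrand tends to $\lambda I$ on a set of measure at most $R$. At every point,
$$
\mathbb E\{\mu\log(\mu/\bar\mu)\}\le\frac{\operatorname{var}\mu}{\bar\mu}\le\sup_{\theta\in\Theta}\varphi_\theta . \tag{8}
$$
The right side has integral $O(S)=o(K)$ over the remaining points. The total information is therefore at most $Kr\{I+o(1)\}$.

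*Step 2: information about one line.* Let $\mathcal F_k$ be generated by all the values $s(\theta_l)$ and by the lines $\theta_l$ with $s(\theta_l)<s(\theta_k)$. Apply the chain rule conditionally on the values $s(\theta_l)$, in their increasing order. Since these values are functions of the lines,
$$
\sum_k\mathrm{MI}(\theta_k;Y\mid\mathcal F_k)\le\mathrm{MI}(\theta_1,\dots,\theta_K;Y).
$$
By symmetry, each term is at most $r\{I+o(1)\}$.

Let $\Pi_t$ be the law of $\theta_1$ given $s(\theta_1)=t$. Under $\Pi_t$ the slope is uniform on a union of scaled cells, so it has density at most $CS^{-p}$. The law of $\theta_1$ given $\mathcal F_1$ is $\Pi_{s(\theta_1)}$. Draw $\theta'$ from this law, conditionally independently of everything else.

Let $\imath$ be the log-density of the law of $(\theta_1,Y,\mathcal F_1)$ with respect to that of $(\theta',Y,\mathcal F_1)$, evaluated at $(\theta_1,Y,\mathcal F_1)$. Then $\mathbb E\,\imath=\mathrm{MI}(\theta_1;Y\mid\mathcal F_1)\le r\{I+o(1)\}$. For every set $U\subseteq\Theta$ determined by $(Y,\mathcal F_1)$, and every real $t$, a change of measure gives
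$$
\mathbb P(\theta_1\in U,\ \imath\le t)\le e^t\,\mathbb P(\theta'\in U). \tag{9}
$$

*Step 3: the information is rarely small.* Let
$$
U_1=\{\theta:\ s(\theta)=s(\theta_1),\ T(\theta)\ge r(I-3\eta)\}.
$$
This set is determined by $(Y,\mathcal F_1)$, because $T(\theta)$ involves only the earlier lines.

With probability tending to one, all other true lines are far from $\theta_1$, so that $\mu=\mu_{\theta_1}+\varphi_{\theta_1}$. By Lemma 3(b) and (c), $T(\theta_1)$ then has mean at least $r(I-2\eta)$ and variance $O(r)$, given the lines. Hence $\mathbb P(\theta_1\in U_1)\to1$.

The pair $(\theta_1,\theta')$ is independent of the other lines, so Lemma 3 also applies at $\theta'$. Except with probability $CM^dS^{-p}=e^{-H+o(H)}$, every true line, including $\theta_1$, is far from $\theta'$. Then $\mu=\mu_{\theta'}$, and Lemma 3(a) gives
$$
\mathbb E\{e^{T(\theta')}\mid\theta',\theta_1,\dots,\theta_K\}
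=e^{-r}\Bigl(1+\frac rn\int\mu f_{\theta'}\,d\nu\Bigr)^n\le e^{o(r)} .
$$
Since $rI<H$, Markov's inequality yields $\mathbb P(\theta'\in U_1)\le e^{-r(I-3\eta)+o(r)}$. With $t_0=r(I-4\eta)$, (9) now shows that $\mathbb P(\imath\le t_0)\to0$.

*Step 4: the information is rarely large.* Taking $U=\Theta$ in (9) gives $\mathbb P(\imath\le-t)\le e^{-t}$. Hence
$$
\mathbb E(t_0-\imath)_+\le t_0\,\mathbb P(\imath\le t_0)+1=o(r).
$$
The bound on $\mathbb E\,\imath$ then gives $\mathbb E(\imath-t_0)_+\le4\eta r+o(r)$. As $(1-\zeta)H-t_0\ge\{\zeta-o(1)\}H$,
$$
\limsup\mathbb P\{\imath>(1-\zeta)H\}\le4\eta/(I\zeta). \tag{10}
$$

*Step 5: recovery.* Let $U_2$ be the set of points of $\Theta$ within $S^{c_0}$ of a returned line. It depends only on $Y$, so by symmetry
$$
\mathbb P(\theta'\in U_2)=K^{-1}\,\mathbb E\sum_k\Pi_{s(\theta_k)}(U_2).
$$
A ball of radius $S^{c_0}$ has $\Pi_t$-mass at most $CS^{pc_0-p}$. The mass is zero unless $t$ lies in one of $J$ intervals of length $2S^{c_0}$. By Lemma 2(a), these intervals contain at most $CLS^{c_0}$ of the $s(\theta_k)$. There are at most $KS^{c_0}$ balls, so
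$$
\mathbb P(\theta'\in U_2)\le CL\,S^{(p+2)c_0-p}\le CL\,e^{-(1-3\zeta/4)H}.
$$
Use (9) with $t=(1-\zeta)H$, together with (10). This gives $\limsup\mathbb P(\theta_1\in U_2)\le4\eta/(I\zeta)$. The probability on the left is the expected fraction in the theorem, and it does not depend on $\eta$. So it tends to zero.

*Step 6: accuracy.* Take fitted lines $\hat\theta_1,\dots,\hat\theta_K$, labelled in any way. At each $w$, the responses that receive label $k$ form an interval, which contains $x^\top\hat\theta_k$ unless it is empty.

Suppose that a unit of group $k$ with $|e|\le L$ is labelled correctly, although $|x^\top(\hat\theta_k-\theta_k)|>2L$. Then the interval of label $k$ covers a length $L$ of $[-pS-2L,\,R+pS+2L]$. The intervals are disjoint, so at each $w$ at most $2R/L$ labels have this property. The accuracy is therefore at most
$$
\mathbb P(|e|>L)+\frac{2R}{KL}+\frac1K\sum_k\mathbb P_w\{|x^\top(\hat\theta_k-\theta_k)|\le2L\}.
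$$
By (4), the last term is at most $CLS^{-c_0}$ plus the fraction of true lines in $U_2$. This bound does not depend on the labelling, and its expectation tends to zero. ∎

**Proof of Proposition 2.** Let $P$ be the law of the $m$ units given the lines, and let $\bar P$ be the law of $m$ independent units of density $\bar\mu/K$. Let $A$ be the event of success and $\chi=K^{-1}\int\mu^2/\bar\mu\,d\nu$. By the Cauchy–Schwarz inequality,
$$
P(A)\le\chi^{m/2}\,\bar P(A)^{1/2}.
$$
The second inequality in (8) gives $\mathbb E\chi\le C$. Since $m=o(KH)$, we have $\chi^m=e^{o(KH)}$ with probability tending to one.

Under $\bar P$ the fit is independent of the true lines. Given the fit, each true line independently lies within $S^{1/4}$ of a fitted line with probability at most $CS^{d/4-p}\le Ce^{-H/2}$. So $\mathbb E\bar P(A)\le2^K(Ce^{-H/2})^{\zeta K}$. By Markov's inequality, $\bar P(A)\le e^{-\zeta KH/3}$ with probability tending to one. Combining the two bounds proves the claim. ∎

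### S5 The upper bound

**Proof of Theorem 2.** Choose $\zeta,\eta>0$ with
$$
\tau-\zeta>1,\qquad\tau+\zeta<\rho(1-3\eta/I).
$$
Then $(\tau+\zeta)H\le r(I-3\eta)$ for large $K$. Condition on true lines that satisfy Lemma 2, satisfy Lemma 3 at every grid point, and include $o(K)$ irregular lines. These conditions hold with probability tending to one. From now on, probabilities refer to the units.

The difficulty is that the sweep uses its own earlier decisions, some of which are wrong. We first describe a small set of lines, defined without reference to those decisions. We then show that every error stays inside that set.

*Step 1: misleading grid points.* Let $\theta_k$ be regular and let $\theta$ be a grid point within $5M$ of it. Lemma 3(c) and (5) give
$$
\mathbb E\Lambda(\theta)=r\{\kappa(\theta,\theta_k)+O(1/L)\}.
$$
By (5), there is $c_1>0$ such that the mean at the grid point nearest to $\theta_k$ exceeds, by more than $2c_1\delta^2r$, the mean at every grid point whose distance from $\theta_k$ lies in $(\delta,5M]$.

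Call a grid point *false* if it is far from every true line. Call a grid point $\theta$ *misleading* if one of the following holds.

- (A) It is false and $T(\theta)\ge(\tau-\zeta)H$.
- (B) It is within $5M$ of a regular line and $|\Lambda(\theta)-\mathbb E\Lambda(\theta)|\ge c_1\delta^2r$.
- (C) It is within $\delta$ of a regular line and $T(\theta)\le(\tau+\zeta)H$.

Split (B) according to the sign. Each event then has the form $\sum_i\log\{1+v(u_i)\}\ge t$, with $|v|\le C\varphi_\theta$ and $|\log(1+v)|\le C$. By Markov's inequality its probability is at most its *weight*
$$
\omega=\exp\Bigl(r\int\mu v\,d\nu-t\Bigr).
$$
In all three cases $\int\mu\varphi_\theta\,d\nu\le C$, by Lemma 3(c). We choose $v$ as follows.

For (A), take $v=f_\theta$. Lemma 3(a) gives $\omega\le e^{-(\tau-\zeta)H+o(H)}$.

For (B), take $1+v=e^{\pm\sigma\varphi_\theta}$ with $0<\sigma\le1$. Then $\log\omega\le r(C\sigma^2-\sigma c_1\delta^2)$. With $\sigma$ a small multiple of $\delta^2$, this gives $\omega\le\exp(-cL^{0.8})$.

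For (C), take $1+v=(1+f_\theta)^{-\sigma}$. Here $\mu=\mu_\theta+\varphi_{\theta_k}$ and $\int|\varphi_{\theta_k}-\varphi_\theta|\,d\nu\le C\delta$. So Lemma 3(b) gives $\log\omega\le r[C\sigma^2-\sigma\{\eta-o(1)\}]$. A small fixed $\sigma$ gives $\omega\le e^{-cL}$.

*Step 2: the candidates.* Call a regular line *good* if no grid point within $5M$ of it satisfies (B) or (C). For a good line $\theta_k$, the maximiser $\hat\theta_k$ of $\Lambda$ over those grid points lies within $\delta$ of $\theta_k$. It is therefore a candidate, and $T(\hat\theta_k)>(\tau+\zeta)H$.

Candidates are more than $4M$ apart, so each true line has at most one candidate within $M$. Every candidate is thus of one of four kinds:

1. $\hat\theta_k$ for a good line $\theta_k$;
2. a false point that does not satisfy (A);
3. a false point that satisfies (A);
4. a point within $M$ of a true line that is not good.

The expected number of regular lines that are not good is at most $K(CML)^d\exp(-cL^{0.8})=o(K)$. Since $|\Gamma|=Ke^{H+o(H)}$ and $\tau-\zeta>1$, the expected number of points satisfying (A) is also $o(K)$. So with probability tending to one there are $K-o(K)$ candidates of the first kind and $o(K)$ of the last two kinds.

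It remains to show that w.o.p. the sweep accepts every candidate of the first kind and rejects every candidate of the second.

*Step 3: few shared units.* We claim that w.o.p. the following hold for every $\theta\in\Gamma$.

- (i) For each grid point or true line $\theta'$ far from $\theta$, fewer than $j$ units are touched by both $\theta$ and $\theta'$.
- (ii) Fewer than $j$ units lie in $E_\theta$.
- (iii) There do not exist $j$ pairwise far misleading grid points, each passing within $7dM$ of some unit touched by $\theta$.

By (4), Lemma 2(c) and $\mu\le CL$, the counts in (i) and (ii) have mean at most $CL^4/M\le M^{-1/2}$. By (6), each reaches $j$ with probability at most $M^{-j/2}\le\exp(-L^{1.1}/2)$.

For (iii), fix indices $i_1,\dots,i_j$, not necessarily distinct, and condition on these units. Fix pairwise far grid points $\vartheta_1,\dots,\vartheta_j$, with $\vartheta_l$ passing within $7dM$ of $u_{i_l}$. At each $\vartheta_l$ fix one of the events of Step 1, with function $v_l$, level $t_l$ and weight $\omega_l$.

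If all these events occur, the sum of $\sum_l\log(1+v_l)$ over the other $n'\ge n-j$ units is at least $\sum_lt_l-Cj^2$. By Markov's inequality, this has probability at most
$$
\exp\Bigl[Cj^2-\sum_lt_l+\frac{n'r}{n}\int\mu\Bigl\{\prod_l(1+v_l)-1\Bigr\}d\nu\Bigr].
$$
Now
$$
\Bigl|\prod_l(1+v_l)-1-\sum_lv_l\Bigr|\le C^j\sum_{l<l'}\varphi_{\vartheta_l}\varphi_{\vartheta_{l'}} .
$$
By (5), the right side integrates against $r\mu$ to at most $C^jj^2L^2/M=o(1)$. Replacing $n'$ by $n$ also changes the exponent by $o(1)$. The probability is therefore at most $\prod_l(e^{Cj}\omega_l)$.

Next we sum the weights over the grid points that pass within $7dM$ of one given point. There are at most $CML^dS^p=e^{H+o(H)}$ such grid points, so the events (A) have total weight at most $K^{-c}$. An event (B) or (C) requires a regular line passing within $12dM$ of the point. By Lemma 2(a) there are at most $CML$ such lines, and each has at most $(CML)^d$ grid points within $5M$. The total weight of all the events is therefore at most $\exp(-cL^{0.8})$.

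Finally we sum over the indices. Let $Z$ be the number of units touched by $\theta$, a binomial variable with mean at most $CL^3$. The expected number of tuples $(i_1,\dots,i_j)$ of touched units is $\mathbb EZ^j\le(\mathbb EZ+j)^j$. So (iii) fails at $\theta$ with probability at most
$$
\bigl\{CL^3e^{Cj}\exp(-cL^{0.8})\bigr\}^j\le\exp(-c'L^{1.2}).
$$
This proves the claim.

*Step 4: errors do not spread.* Assume (i) to (iii), and argue by induction along the sweep. Let $\theta$ be a candidate of the first or second kind, and suppose that all earlier candidates of these kinds were decided correctly. We compare the current $\hat g$ with $g_\theta^-$.

If $\theta=\hat\theta_k$, line $k$ contributes to neither sum. Every other true line and every other candidate is far from $\theta$.

Let $\theta_l$ be good and not a nuisance for $\theta$. Its candidate has its slope in the same cell, so $|s(\hat\theta_l)-s(\theta_l)|\le\delta<1$. Hence $\varphi_{\theta_l}$ appears in $g_\theta^-$ exactly when $\varphi_{\hat\theta_l}$ appears in $\hat g$. Call such terms *matched*. Every unmatched term comes from one of the following three sources. For each source we count the lines that touch a unit also touched by $\theta$.

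- *False candidates satisfying (A).* They are pairwise far, so by (iii) there are fewer than $j$.
- *Regular lines that are not good, and the candidates within $M$ of them.* Each such true line has a misleading grid point within $5M$, and these grid points are pairwise far. If the line or its candidate touches a unit, the grid point passes within $7dM$ of that unit. By (iii), this source gives fewer than $2j$ lines.
- *Nuisances for $\theta$, and the candidates within $M$ of them.* The nuisances within $M^3$ of $\theta$ give fewer than $2j$ lines, by Lemma 2(b). For all other nuisances, the shared units lie in $E_\theta$.

By (i) and (ii), at most $5j^2+j=o(r)$ units are touched both by $\theta$ and by an unmatched line. Each contributes at most $\log(1+1/\gamma)$ to $T(\theta)$ and to $\hat T(\theta)$. The units not touched by $\theta$ contribute at most $n\varphi(L)/\gamma=o(1)$ to either score.

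Consider any remaining unit. The unmatched terms there sum to at most $(K+|\Gamma|)\varphi(L)=o(1)$. For a matched pair with $|y-x^\top\theta_l|\le\delta^{-1/2}$, the two terms have ratio $1+O(\delta^{1/2})$. By Lemma 2(a), the other matched terms sum to at most $CL\varphi(\delta^{-1/2}-1)=o(1)$. The denominators in $T$ and $\hat T$ are both at least $\gamma$, so their ratio is $1+o(1)$. The same then holds for the two logarithms. Altogether, uniformly in $\theta$,
$$
\hat T(\theta)+r=\{1+o(1)\}\{T(\theta)+r\}+o(r).
$$

A candidate of the first kind has $T(\theta)>(\tau+\zeta)H$ and is therefore accepted. A candidate of the second kind has $T(\theta)<(\tau-\zeta)H$ and is rejected. This completes the induction, and Step 2 gives the theorem. ∎
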